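# Plug-in Consistency of Discontinuous Gaussian Random Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kriging formulas are derived for fixed locations and then used at locations computed from the data. For Gaussian random functions with continuous paths this is known to be correct. Without continuity, the value at a random location depends on the version of the random function, and we determine when *some* version makes the formulas correct. For finitely many adaptive evaluations such a version always exists. For an infinite sequence of noisy linear observations it exists if and only if the posterior mean, without its exactly observed part, is bounded on each of countably many sets that cover the domain. Otherwise there is one data-dependent location at which every version almost surely has a nugget effect that kriging does not predict. This happens for a stationary random function with continuous covariance, observed at the integers with independent noise. Finally, a version that is correct for all Gaussian experiments exists if and only if the random function is continuous in some Polish topology. If it is not, two noiseless experiments already have no correct version in common.

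## 1 Introduction

Bayesian optimization and geostatistics model an unknown function as a Gaussian random function $\mathbf f=(\mathbf f(x))_{x\in\mathbb X}$. The kriging formulas give the conditional distribution of $\mathbf f(x)$ at each fixed $x$. They are then applied at a location $X$ computed from the data, such as the maximizer of an acquisition function. Benning [3] calls a formula *plug-in consistent* (PIC) if it survives this substitution. He proves that the kriging formulas are PIC for finitely many adaptive evaluations of a continuous Gaussian random function on a locally compact domain. Bect, Bachoc and Ginsbourger [1, Prop. 2.6] had treated non-randomized designs on compact domains. Infinitely many observations are covered by the conditioning theory for Gaussian elements of separable Banach spaces [10, 12]. In all of these works the regularity of the paths is assumed.

We ask how much of this regularity the plug-in rule needs. In [3, Remark B.5] the measurability of $\mathbf f(X)$ is named as the difficulty of the discontinuous case. For Gaussian random functions a series expansion provides measurability, but a second difficulty remains. The covariance fixes each $\mathbf f(x)$ only up to a null set, so two jointly measurable versions may differ at $X$ with probability one. It is easy to spoil the plug-in rule by a bad choice of null sets (compare [3, Section 2.3]). **Is there always a good choice?**

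For finitely many adaptive evaluations there is (Theorem 2.2). For infinitely many observations there need not be, and our main result gives the exact condition (Theorem 2.7). When the condition fails, no choice of the version or of the posterior mean makes the kriging covariance correct. Counterexample 2.12 shows this for point observations of a stationary random function. We also obtain a converse to the known results: up to a change of the topology on the domain, the continuous Gaussian random functions are the only ones for which the plug-in rule can hold in every experiment (Theorem 2.9).

**Remark 1.1 (Origin of the tools).** The class of random functions that appears in our criterion is due to Tsirelson [13]. He showed that boundedness on countably many pieces, convergence of the orthogonal expansion at all points, and continuity in some separable metric are equivalent. We rederive the form we need from a theorem of Talagrand [11]. Divergence of an expansion only rules out that particular version, whereas we have to rule out all versions. For this we adapt the classical argument that no measurable function of infinitely many fair signs can change by a fixed amount under every single sign change.

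**Outline.** Section 2 states the results, for finitely many evaluations in Section 2.1 and for infinitely many observations in Section 2.2. The counterexample is in Section 2.3. Section 3 gives applications and Section 4 the proofs. Appendix A collects facts about Gaussian variables, and Appendix B treats Tsirelson's class.

## 2 Random evaluation without continuity

Throughout, $\mathbb X$ is a standard Borel space and $\mathcal C$ is a Borel covariance function on $\mathbb X$ whose reproducing kernel Hilbert space $H$ is separable. Every continuous covariance function on a Polish space qualifies. The map $\Phi(x)=\mathcal C(x,\cdot)$ is Borel from $\mathbb X$ to $H$, and $\mathcal C(x,y)=\langle\Phi(x),\Phi(y)\rangle$. We fix a countable set $Q\subseteq\mathbb X$ such that $\Phi(Q)$ is dense in $\Phi(\mathbb X)$.

**Definition 2.1 (Version).** A *version* is a centered Gaussian random function $\mathbf f$ with covariance $\mathcal C$, on any probability space $(\Omega,\mathcal A,\mathbb P)$, that is $\mathcal A\otimes\mathcal B(\mathbb X)$-measurable.

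Every version defines a linear isometry $\xi\colon H\to L^2(\mathbb P)$ by $\xi(\Phi(x))=\mathbf f(x)$. Given an orthonormal basis $(e_n)$, we identify $H$ with $\ell^2\subseteq\mathbb R^{\mathbb N}$ and also write $\xi$ for the sequence $(\xi(e_n))_n$. Its law is the standard Gaussian product measure $\gamma$. If $\dim H<\infty$, these sequences are finite. For $h\in\ell^2$ and $z\in\mathbb R^{\mathbb N}$ let

$$[h,z]:=\sum_n h_nz_n\quad\text{if the series converges},\qquad [h,z]:=0\quad\text{otherwise}.$$

We call $x\mapsto[\Phi(x),\xi]$ the *series version*.

### 2.1 Simplified case: Finitely many evaluations

Let $X_0,X_1,\dots$ be random locations, let $\mathcal F_n=\sigma(X_0,\mathbf f(X_0),\dots,X_n,\mathbf f(X_n))$, and let $\mathcal F_{-1}$ be trivial. Following [3], the locations form a *conditionally independent evolution* if each $X_n$ is independent of $\xi$ given $\mathcal F_{n-1}$.

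**Theorem 2.2 (Finite designs need no regularity).** *Let $\mathbf f$ be a series version and $(X_n)$ a conditionally independent evolution. Let $P_n$ be the orthogonal projection onto the span of $\Phi(X_0),\dots,\Phi(X_n)$. Then the law of $\xi$ given $\mathcal F_n$ is $\mathcal N(\beta_n,I-P_n)$, where $\beta_n\in\operatorname{ran}P_n$ satisfies $\langle\beta_n,\Phi(X_i)\rangle=\mathbf f(X_i)$ for $i\le n$. Moreover,*

$$\mathbb P\bigl(\mathbf f(X_n)\in\cdot\mid\mathcal F_{n-1},X_n\bigr)=\mathcal N\bigl(c^TK^+y,\ \mathcal C(X_n,X_n)-c^TK^+c\bigr)\quad\text{a.s.},\tag{1}$$

*where $y=(\mathbf f(X_i))_{i<n}$, $c=(\mathcal C(X_i,X_n))_{i<n}$, and $K^+$ is the pseudoinverse of $(\mathcal C(X_i,X_j))_{i,j<n}$.*

**Remark 2.3 (Noise and continuous paths).** Noisy evaluations $\mathbf f_n=\mathbf f+\varsigma_n$ are covered by treating $(x,n)\mapsto\mathbf f_n(x)$ as one Gaussian random function. A continuous version on a Polish space agrees with the series version almost surely at every random location. Indeed, the series converges uniformly on each compact set by the Itô–Nisio theorem [8], and a random location lies almost surely in a fixed $\sigma$-compact set. Theorem 2.2 therefore extends [3, Cor. 2.12], for trivial initial information, to discontinuous random functions.

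### 2.2 General case: Infinitely many observations

**Definition 2.4 (Gaussian experiment).** An *experiment* consists of a sequence $(\ell_n)$ in $H$ and a centered Gaussian noise sequence $(\varsigma_n)$ with arbitrary covariance. The noise is defined on its own probability space. On the product of this space with that of a version, the data are

$$Y_n=\xi(\ell_n)+\varsigma_n .$$

We write $\mathcal F$ for the $\sigma$-algebra generated by the data and the null sets. The experiment is *noiseless* if $\varsigma=0$.

The choice $\ell_n=\Phi(x_n)$ gives the point observations $\mathbf f(x_n)+\varsigma_n$. For any experiment put

$$\mu(h):=\mathbb E[\xi(h)\mid\mathcal F],\qquad\rho(h):=\xi(h)-\mu(h).$$

As with $\xi$, we also write $\mu$ and $\rho$ for the coordinate sequences. The residual $\rho$ is Gaussian and independent of $\mathcal F$. It has a covariance operator $0\le S\le I$ on $H$, and $\mu$ has covariance operator $I-S$. The *kriging covariance* is

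$$\mathcal C_{\mathcal F}(x,y):=\langle S\Phi(x),\Phi(y)\rangle .$$

**Definition 2.5 (Plug-in consistent version).** A version $\mathbf f$ is *PIC* for an experiment if there is an $\mathcal F\otimes\mathcal B(\mathbb X)$-measurable function $\mathbf m$ such that **for all** $k$ and all $\mathcal F$-measurable locations $X_1,\dots,X_k$,

$$\mathbb P\bigl((\mathbf f(X_i))_{i\le k}\in\cdot\mid\mathcal F\bigr)=\mathcal N\bigl((\mathbf m(X_i))_{i\le k},(\mathcal C_{\mathcal F}(X_i,X_j))_{i,j\le k}\bigr)\quad\text{a.s.}$$

We detect failure of this property by a quantity that does not involve $\mathbf m$. The *nugget* at an $\mathcal F$-measurable location $X$ is

$$\nu(X):=\lim_{q\in Q,\ \Phi(q)\to\Phi(X)}\operatorname{Var}\bigl(\mathbf f(X)-\mathbf f(q)\mid\mathcal F\bigr)\in[0,\infty].$$

The variances are those of the regular conditional distributions, and the limit exists almost surely by Lemma 4.1. For a PIC version these variances are at most $\|\Phi(X)-\Phi(q)\|^2$, so $\nu(X)=0$.

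**Definition 2.6 ($\sigma$-bounded covariance).** Let $\mathbf g$ be a centered Gaussian random function on $\mathbb X$. As in [5], $A\subseteq\mathbb X$ is a *GB-set* if

$$\sup_{T\subseteq A\text{ finite}}\mathbb E\max_{x\in T}|\mathbf g(x)|<\infty .$$

This depends only on the covariance of $\mathbf g$. We call the covariance *$\sigma$-bounded* if $\mathbb X$ is a countable union of GB-sets.

For a continuous stationary covariance on $\mathbb R$, this is equivalent to the existence of a continuous version, by Baire's theorem and Belyaev's dichotomy [2].

The kernel of $S$ consists of those $h$ for which the data determine $\xi(h)$ exactly. Let $\Pi$ be the orthogonal projection onto $(\ker S)^\perp$. The posterior mean splits as

$$\mathbb E[\mathbf f(x)\mid\mathcal F]=\xi\bigl((I-\Pi)\Phi(x)\bigr)+\mu\bigl(\Pi\Phi(x)\bigr).$$

The first term is the exactly observed part. The second has covariance

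$$\mathcal C^*(x,y):=\langle(\Pi-S)\Phi(x),\Phi(y)\rangle .$$

**Theorem 2.7 (Plug-in dichotomy).** *Fix an experiment.*

*(i) If $\mathcal C^*$ is $\sigma$-bounded, then **some version is PIC**.*

*(ii) If $\mathcal C^*$ is not $\sigma$-bounded, then **no version is PIC**. More precisely, there is a location $X$, given by one Borel function of the data, such that for every version*

$$\nu(X)>0\quad\text{almost surely}.$$

**Remark 2.8 (Special cases).** If $S$ is injective, then $\mathcal C^*=\mathcal C-\mathcal C_{\mathcal F}$ is the covariance of the whole posterior mean. For finitely many observations $\mathcal C^*$ has finite rank. For a noiseless experiment $S$ is a projection and $\mathcal C^*=0$. In the last two cases a PIC version therefore exists. Randomized locations are included by adding an observation of pure independent noise, which does not change $S$.

The version in (i) depends on the experiment. The next theorem determines when this dependence can be avoided. Its equivalence (a) $\Leftrightarrow$ (b) is essentially that of [13].

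**Theorem 2.9 (Continuity is necessary).** *The following are equivalent.*

*(a) $\mathcal C$ is $\sigma$-bounded.*

*(b) Some version is continuous in some Polish topology that generates $\mathcal B(\mathbb X)$.*

*(c) Some version is PIC for every experiment.*

*(d) Some version is PIC for the observations $\mathbf f(q)+\varsigma(q)$, $q\in Q$, where the noise has covariance $\mathcal C$.*

*(e) For any two noiseless experiments, some version is PIC for both.*

*(f) For some orthonormal basis, some version is PIC for all the noiseless experiments that observe every coordinate of $\xi$ but one.*

**Remark 2.10 (Wider notions of a version).** If the function were allowed to depend on the measurement noise, then $[\Phi(x),\mu]+[\Phi(x),\rho]$ would be PIC for one given experiment. This does not help in (e) or (f), where there is no noise and versions may use any auxiliary randomness. The proof that (e) or (f) implies (a) does not use joint measurability either. It only needs the values $\mathbf f(X)$ to be random variables with zero nugget. So the obstruction also applies to constructions that rely on the continuum hypothesis, such as the medial limits used for pathwise stochastic integrals in [9].

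**Remark 2.11 (Size of the nugget).** In Theorem 2.7 (ii), the ratio of the true variance of $\mathbf f(X)-\mathbf f(q)$ to its kriging variance tends to infinity. The nugget itself has no lower bound that is uniform over versions.

To see this, let $N(x)$ be the least $N$ with $\sum_{n>N}\Phi_n(x)^2\le\epsilon$. Define $\mathbf f(x)$ as the sum of $\sum_n\Phi_n(x)\xi_n$ where this converges, and as its $N(x)$-th partial sum elsewhere. For $\mathcal F$-measurable $X$, the series $[\Phi(X),\rho]$ converges almost surely by Lemma A.1. Convergence at $X$ is therefore an event in $\mathcal F$. Lemma 4.1 gives $\nu(X)=0$ on this event and $\nu(X)\le\epsilon$ off it, in every experiment.

### 2.3 Counterexample

The second case of Theorem 2.7 occurs in the usual observation model of geostatistics.

**Counterexample 2.12 (A stationary prior without a PIC version).** For $k\ge1$ let $p_k=2^{-k-1}$ and $M_k=2^{4^k}$. Cut $(p_k,2p_k]$ into $M_k$ intervals of equal length, numbered $j=0,\dots,M_k-1$, and translate the $j$-th interval by $j$. Let $\Lambda_k$ be the union of the translates and $\Lambda=\bigcup_k(\Lambda_k\cup-\Lambda_k)$. Then

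$$\mathcal C(x,y):=\int_\Lambda e^{2\pi i\lambda(x-y)}\,d\lambda$$

is a continuous stationary covariance on $\mathbb R$ with variance one. Up to null sets, reduction modulo one maps $\Lambda$ bijectively onto $[-\frac12,\frac12]$. The functions $e^{2\pi in\lambda}$, $n\in\mathbb Z$, thus form an orthonormal basis of $L^2(\Lambda)$. Hence $(\Phi(n))_{n\in\mathbb Z}$ is an orthonormal basis of $H$.

We show that $\mathcal C$ is not $\sigma$-bounded. Let $k\ge4$ and $t=l/M_k$ for an integer $0<l<M_k$. We have $\sum_{j<M_k}e^{2\pi ijt}=0$, and $|e^{2\pi iut}-1|\le4\pi p_k$ for $u\in(p_k,2p_k]$. Therefore

$$\Bigl|\int_{\Lambda_k}e^{2\pi i\lambda t}d\lambda\Bigr|\le4\pi p_k^2\le\frac{p_k}2,$$

and

$$\mathbb E\bigl(\mathbf f(x+t)-\mathbf f(x)\bigr)^2\ge4\int_{\Lambda_k}(1-\cos2\pi\lambda t)\,d\lambda\ge2^{-k}.$$

Sudakov's inequality [8, Thm. 3.18] states that $M$ centered jointly Gaussian variables at mutual $L^2$-distance at least $\delta$ have expected maximum at least $c\delta\sqrt{\log M}$, for a universal $c>0$. On the grid $\{l/M_k:0\le l<M_k\}$ this bound is of order $2^{k/2}$. So $[0,1]$ is not a GB-set, and by stationarity no nondegenerate interval is. Closures of GB-sets are GB-sets, so Baire's theorem proves the claim.

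Now observe

$$Y_n=\mathbf f(n)+\varsigma_n,\qquad n\in\mathbb Z,$$

with independent $\mathcal N(0,\sigma^2)$ errors and $\sigma>0$. Then $S=\frac{\sigma^2}{1+\sigma^2}I$ and $\mathcal C^*=\mathcal C/(1+\sigma^2)$. By Theorem 2.7 there is a data-dependent location $X$ such that, for every version and almost surely,

$$\lim_{\mathbb Q\ni q\to X}\operatorname{Var}\bigl(\mathbf f(X)-\mathbf f(q)\mid\mathcal F\bigr)>0 .$$

Kriging predicts the limit zero. There is also an obstruction without noise. By Theorem 2.9 (f), no version is PIC for all the experiments that observe $\mathbf f$ exactly at every integer but one.

## 3 Applications

### 3.1 Bayesian optimization

Assume the setting of Theorem 2.2 and let $n\ge1$. Let $m_n(x)$ and $\sigma_n^2(x)$ be the mean and variance in (1) with $x$ in place of $X_n$, and let $\mathbf f_n^*=\max_{i<n}\mathbf f(X_i)$. For a Borel function $u\ge0$ consider the acquisition function

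$$\alpha_n(x):=\int u\bigl(m_n(x)+\sigma_n(x)t-\mathbf f_n^*\bigr)\,\mathcal N(0,1)(dt).$$

The probability of improvement corresponds to $u=\mathbf 1_{(\epsilon,\infty)}$, and the expected improvement to $u(t)=\max\{t,0\}$.

**Example 3.1 (Maximizers of acquisition functions).** For every $\mathcal F_{n-1}$-measurable $X$,

$$\mathbb E\bigl[u(\mathbf f(X)-\mathbf f_n^*)\mid\mathcal F_{n-1}\bigr]=\alpha_n(X)\quad\text{a.s.}$$

Any $\mathcal F_{n-1}$-measurable maximizer of $\alpha_n$ is therefore optimal among all such locations. This requires neither continuity nor the assumptions on atoms and on $\mathbb E\sup_x|\mathbf f(x)|$ made in [3, Section 3].

*Proof.* Apply (1) to the evolution $X_0,\dots,X_{n-1},X$. ∎

**Example 3.2 (Recommendation after an infinite run).** Assume in addition that $\mathcal C$ is $\sigma$-bounded. Let $\mathcal F_\infty=\bigvee_n\mathcal F_n$, let $\beta=\mathbb E[\xi\mid\mathcal F_\infty]$ coordinatewise, and let $P=\lim_nP_n$. For every $\mathcal F_\infty$-measurable $X$, the law of $\mathbf f(X)$ given $\mathcal F_\infty$ is

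$$\mathcal N\bigl([\Phi(X),\beta],\ \|(I-P)\Phi(X)\|^2\bigr).$$

*Proof.* By martingale convergence of conditional means and characteristic functions, $\xi$ has law $\mathcal N(\beta,I-P)$ given $\mathcal F_\infty$. Thus $2\beta-\xi$ has law $\gamma$, like $\xi$. By Theorem B.1, applied to both sequences, the series $[\Phi(x),\beta]$ almost surely converges for all $x$. Now apply Lemma A.1 (i) conditionally to $\xi-\beta$. ∎

### 3.2 Point observations with independent noise

For a large class of designs the criterion can be checked without computing the posterior, and it does not depend on the noise level.

**Example 3.3 (Bounded covariance matrix).** Observe $\mathbf f(x_n)+\varsigma_n$ with independent $\mathcal N(0,\sigma^2)$ errors, $\sigma>0$. Assume that the matrix $(\mathcal C(x_i,x_j))_{i,j}$ is a bounded operator on $\ell^2$. Then a PIC version exists if and only if

$$\mathcal K(x,y):=\sum_n\mathcal C(x,x_n)\,\mathcal C(y,x_n)$$

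is $\sigma$-bounded.

*Proof.* The operator $Ah=(\langle h,\Phi(x_n)\rangle)_n$ from $H$ to $\ell^2$ is bounded, and the data have covariance $AA^*+\sigma^2I$. Hence

$$I-S=A^*(AA^*+\sigma^2I)^{-1}A,\qquad S=\sigma^2(A^*A+\sigma^2I)^{-1}.$$

So $S$ is injective, and $\mathcal K/(\|A\|^2+\sigma^2)\le\mathcal C^*\le\mathcal K/\sigma^2$ in the positive semidefinite order. A GB-set for a covariance is also one for any smaller covariance, as we see by adding an independent Gaussian random function and applying Jensen's inequality. The claim follows from Theorem 2.7. ∎

**Remark 3.4 (Local roughness does not decide).** Multiply the covariance of Counterexample 2.12 by $\max\{1-|x-y|,0\}$. The result $\tilde{\mathcal C}$ satisfies $1-\tilde{\mathcal C}\ge\min\{1,1-\mathcal C\}$, so again no nondegenerate interval is a GB-set. The data at the integers have the same law as before. But $\mathcal K$ is now a locally finite sum, so a PIC version exists for this experiment.

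## 4 Proofs

### 4.1 Simplified case: Finitely many evaluations

*Proof of Theorem 2.2.* We use induction, starting from $\beta_{-1}=0$ and $P_{-1}=0$.

First fix a finite rank projection $P$ and vectors $\beta\in\operatorname{ran}P$ and $h\in H$. Let $Z\sim\mathcal N(\beta,I-P)$. By Lemma A.1 (i), the series $V=[h,Z]$ converges almost surely and in $L^2$, so $(Z,V)$ is jointly Gaussian. With $u=(I-P)h$ we have

$$V\sim\mathcal N(\langle h,\beta\rangle,\|u\|^2),\qquad\operatorname{Cov}(Z_j,V)=u_j .$$

The law of $Z$ given $V$ is therefore $\mathcal N(\beta',I-P')$, where $P'$ projects onto $\operatorname{ran}P+\mathbb Rh$ and

$$\beta'=\beta+\frac{V-\langle h,\beta\rangle}{\|u\|^2}\,u\qquad(\beta'=\beta\text{ if }u=0).$$

In either case $\beta'\in\operatorname{ran}P'$, $P\beta'=\beta$, and $\langle h,\beta'\rangle=V$ almost surely.

This describes the joint law of $(V,Z)$ for **every** triple $(\beta,P,h)$, by kernels that are Borel in the triple. By the induction hypothesis and conditional independence, $\xi$ has law $\mathcal N(\beta_{n-1},I-P_{n-1})$ given $(\mathcal F_{n-1},X_n)$. Since $\mathbf f(X_n)=[\Phi(X_n),\xi]$, the description applies under this conditional law, with the triple $(\beta_{n-1},P_{n-1},\Phi(X_n))$. This proves the induction step.

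It also shows that $\mathbf f(X_n)$ is conditionally normal with mean $\langle\Phi(X_n),\beta_{n-1}\rangle$ and variance $\|(I-P_{n-1})\Phi(X_n)\|^2$. Expressed through the Gram matrix, these are the parameters in (1). ∎

### 4.2 General case: Infinitely many observations

The negative results rest on the following conflict. A vanishing nugget forces $\mathbf f(X)$ to respond linearly when finitely many coordinates are changed and $X$ is held fixed. We construct a location that is unaffected by sign changes on certain blocks of coordinates, although each block contributes at least one in absolute value. But a random variable cannot respond this strongly to sign changes that are arbitrarily far out. We prove these three statements first.

**Lemma 4.1 (The nugget).** *For every version and every $\mathcal F$-measurable $X$, the series $[\Phi(X),\rho]$ converges almost surely and*

$$\nu(X)=\operatorname{Var}\bigl(\mathbf f(X)-[\Phi(X),\rho]\mid\mathcal F\bigr)\quad\text{a.s.}$$

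*In particular, there is an $\mathcal F$-measurable $M$ such that*

$$\mathbf f(X)=M+[\Phi(X),\rho]\quad\text{a.s. on }\{\nu(X)=0\}.\tag{2}$$

*Proof.* Convergence follows from Lemma A.1 (i), since $\rho$ is independent of $X$. Put $\Delta=\mathbf f(X)-[\Phi(X),\rho]$. Almost surely, for all $q\in Q$,

$$\mathbf f(X)-\mathbf f(q)=\Delta+[\Phi(X)-\Phi(q),\rho]-\mu(\Phi(q)).$$

The last term is $\mathcal F$-measurable. The middle term has conditional standard deviation at most $\|\Phi(X)-\Phi(q)\|$. The triangle inequality for standard deviations gives the formula for $\nu(X)$, also when it is infinite. On $\{\nu(X)=0\}$ the conditional law of $\Delta$ is a point mass, and we let $M$ be its location. ∎

For a finite set $B_k\subseteq\mathbb N$, let $\theta_k\colon\mathbb R^{\mathbb N}\to\mathbb R^{\mathbb N}$ change the signs of all coordinates in $B_k$.

**Proposition 4.2 (Selection without signs).** *Let $a\colon\mathbb X\to\ell^2$ be Borel, and assume that the covariance $\langle a(x),a(y)\rangle$ is not $\sigma$-bounded. Then there are integers $n_0=0$ and $n_k>2n_{k-1}$, and a Borel map $\chi\colon\mathbb R^{\mathbb N}\to\mathbb X$, with the following property. For*

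$$B_k:=(2n_{k-1},n_k]\cap\mathbb N,\qquad g_k(x,w):=\sum_{n\in B_k}a_n(x)w_n,$$

*we have $\chi\circ\theta_k=\chi$ for all $k\ge1$, and*

$$\gamma\bigl(w:|g_k(\chi(w),w)|\ge1\bigr)\ge1-2^{1-k}.\tag{3}$$

The gaps between the blocks are only needed for Theorem 2.9 (e).

*Proof.* By [7, Thm. 13.11], $\mathbb X$ has a Polish topology with the given Borel sets in which $a$ is continuous. Adding $\|a(x)-a(y)\|$ to a complete metric, we obtain a compatible complete metric with $d(x,y)\ge\|a(x)-a(y)\|$.

Let $O$ be the union of all open sets that are countable unions of GB-sets. By the Lindelöf property, $O$ is itself such a countable union. So $D=\mathbb X\setminus O$ is not empty. If an open set $U$ meets $D$, then $U\cap D$ is not a GB-set. Otherwise $U=(U\cap D)\cup(U\cap O)$ would be contained in $O$.

*The tree.* We construct $n_k$ and finite sets $T_k\subseteq D$, starting from any $T_0=\{s_0\}\subseteq D$. Given $T_{k-1}$ and $n_{k-1}$, put $\delta_k=2^{-k}/(1+n_{k-1})$. For $s\in T_{k-1}$ the set

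$$A_s=\{x\in D:d(x,s)<\delta_k\}$$

is not a GB-set, and $a$ is bounded on it. Hence it is not a GB-set for the tail $\sum_{n>2n_{k-1}}a_n(x)w_n$ either. By Lemma A.2 there is a finite set $N_k(s)\subseteq A_s$ on which the largest absolute value of this tail exceeds $3$ with probability greater than $1-2^{-k}/|T_{k-1}|$. Only finitely many convergent series are involved, so for sufficiently large $n_k$,

$$\gamma\Bigl(\max_{x\in N_k(s)}|g_k(x,w)|\ge2\text{ for all }s\in T_{k-1}\Bigr)\ge1-2^{-k}.\tag{4}$$

Put $T_k=\bigcup_{s\in T_{k-1}}N_k(s)$.

*The branch.* Order each $N_k(s)$, and let $\tau_k(s,w)$ be the first maximizer of $|g_k(\cdot,w)|$ in $N_k(s)$. It depends only on the coordinates in $B_k$ and is invariant under every $\theta_j$. Define

$$\chi_0=s_0,\qquad\chi_k(w)=\tau_k(\chi_{k-1}(w),w).$$

Since $d(\chi_k,\chi_{k-1})<\delta_k$, the limit $\chi=\lim_k\chi_k$ exists everywhere. It is Borel, invariant under every $\theta_j$, and satisfies $d(\chi,\chi_k)\le2^{-k}/(1+n_k)$. By the Cauchy–Schwarz inequality,

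$$\int|g_k(\chi(w),w)-g_k(\chi_k(w),w)|\,\gamma(dw)\le\frac{2^{-k}\sqrt{n_k}}{1+n_k}\le2^{-k}.$$

Markov's inequality and (4) give (3). ∎

**Lemma 4.3.** *Let $Z,Z_1,Z_2,\dots$ be random elements of a Polish space with the same law, and let $Z_k\to Z$ in probability. Then $G(Z_k)\to G(Z)$ in probability for every real Borel function $G$.*

*Proof.* The claim holds for continuous $G$. By the theorems of Lusin and Tietze, a Borel function agrees with a continuous one outside a set of arbitrarily small measure under the common law. ∎

#### 4.2.1 Proof of the main result (Theorem 2.7)

*Proof of (i).* Let $H_0=\ker S$ and $H_1=H_0^\perp$, and split $\Phi=\Phi^0+\Phi^1$ accordingly. Let $R=(I-S)^{1/2}$ on $H_1$, so that

$$\mathcal C^*(x,y)=\langle R\Phi^1(x),R\Phi^1(y)\rangle .$$

By the Weyl–von Neumann theorem [6, Thm. X.2.1], there is an orthonormal basis of $H_1$ in which $R=D+K$, with $D$ diagonal and $K$ self-adjoint and Hilbert–Schmidt. We use this basis in $H_1$ and any basis in $H_0$. Write $\xi^0$ for the coordinates of $\xi$ in $H_0$, and $\xi^1=\mu^1+\rho^1$ for those in $H_1$. Define

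$$\mathbf f(x):=[\Phi^0(x),\xi^0]+[\Phi^1(x),\xi^1],\qquad\mathbf m(x):=[\Phi^0(x),\xi^0]+[\Phi^1(x),\mu^1].$$

Then $\mathbf f$ is a version. Since $\rho$ vanishes on $H_0$, the sequence $\xi^0$ is $\mathcal F$-measurable, so $\mathbf m$ is $\mathcal F\otimes\mathcal B(\mathbb X)$-measurable.

Let $L$ be the set of sequences $z$ for which the series $[\Phi^1(x),z]$ converges at every $x$. It is a linear space that contains $\ell^2$. It is coanalytic and hence universally measurable. We claim that $\mu^1\in L$ almost surely.

Let $w\sim\gamma$. The vector $Kw=\sum_nw_nKe_n$ lies in $\ell^2$ and has a square integrable norm. For fixed $x$,

$$[D\Phi^1(x),w]=[R\Phi^1(x),w]-\langle\Phi^1(x),Kw\rangle\quad\text{a.s.}$$

So every GB-set for $\mathcal C^*$ on which $\Phi^1$ is bounded is a GB-set for the left side. The covariance of the left side is thus $\sigma$-bounded. Theorem B.1, applied to $a=D\Phi^1$, gives $Dw\in L$ almost surely, because $D$ is diagonal. Hence $Dw+Kw\in L$ almost surely. This sequence has covariance $R^2$ and therefore the law of $\mu^1$, which proves the claim.

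For $\mathcal F$-measurable $X$, the series $[\Phi^1(X),\mu^1]$ converges almost surely by the claim. The series $[\Phi^1(X),\rho^1]$ does so by Lemma A.1 (i). Consequently

$$\mathbf f(X)=\mathbf m(X)+[\Phi^1(X),\rho^1]\quad\text{a.s.}\tag{5}$$

Since $\rho^1$ is independent of $\mathcal F$ and has covariance $S$, the version $\mathbf f$ is PIC. ∎

*Proof of (ii).* **Step 1: The location.** The range of $S$ is dense in $(\ker S)^\perp$. So the $L^2$-closure $\mathcal G$ of $\mu(\operatorname{ran}S)$ contains all the variables $\mu(\Pi\Phi(x))$. It has infinite dimension, because covariances of finite rank are $\sigma$-bounded. The Gram–Schmidt procedure gives an orthonormal basis $w_n=\mu(v_n)$ of $\mathcal G$ with $v_n\in\operatorname{ran}S$. Put $b_n=(I-S)v_n$. Then $b_n\in\operatorname{ran}S$ and

$$\operatorname{Cov}(\xi(h),w_n)=\operatorname{Cov}(\mu(h),w_n)=\langle h,b_n\rangle\qquad(h\in H).\tag{6}$$

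The numbers

$$a_n(x):=\langle\Phi(x),b_n\rangle=\langle\Pi\Phi(x),b_n\rangle$$

are thus the coefficients of $\mu(\Pi\Phi(x))$ in the basis $(w_n)$. Hence $\langle a(x),a(y)\rangle=\mathcal C^*(x,y)$.

Apply Proposition 4.2 to $a$ and set $X=\chi(w)$. The sequence $w$ has law $\gamma$. It is almost surely a Borel function of the data, and this function is determined by covariances alone. So the rule that defines $X$ does not depend on the version.

Now fix a version and let $E=\{\nu(X)=0\}\in\mathcal F$. We have to show $\mathbb P(E)=0$.

**Step 2: Removing auxiliary randomness.** A product measurable function involves only countably many sets of $\mathcal A$. We can therefore write $\mathbf f(x)=\varphi(U,x)$, with a real random variable $U$ on $\Omega$ and a Borel function $\varphi$. Let $\kappa(\xi;\cdot)$ be a regular conditional distribution of $U$ given the sequence $\xi$. It is also one given $(\xi,\varsigma)$, since the noise is independent of $(U,\xi)$. Define the Borel function

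$$F(x,z):=\tan\int\arctan\varphi(u,x)\,\kappa(z;du).$$

Up to null sets, $X$, $E$ and the right side of (2) are $\sigma(\xi,\varsigma)$-measurable. Thus

$$\mathbf 1_E\arctan F(X,\xi)=\mathbb E[\mathbf 1_E\arctan\mathbf f(X)\mid\xi,\varsigma]=\mathbf 1_E\arctan\mathbf f(X),$$

and (2) becomes

$$F(X,\mu+\rho)=M+[\Phi(X),\rho]\quad\text{a.s. on }E.\tag{7}$$

**Step 3: Linear response to shifts.** Let $h\in\operatorname{ran}S$. The residual $\rho$ is independent of $(\mathbf 1_E,X,M,\mu)$, and the laws of $\rho+h$ and $\rho$ are equivalent by Lemma A.1 (ii). So (7) remains true with $\rho+h$ in place of $\rho$. The series in (7) converges almost surely, and subtraction gives

$$F(X,\xi+h)=F(X,\xi)+\langle\Phi(X),h\rangle\quad\text{a.s. on }E.\tag{8}$$

Let $\Gamma$ be the set of pairs $(x,z)$ such that, for every $k$ and Lebesgue almost every $u\in\mathbb R^{B_k}$,

$$F\Bigl(x,z+\sum_{n\in B_k}u_nb_n\Bigr)=F(x,z)+\sum_{n\in B_k}u_na_n(x).\tag{9}$$

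By Tonelli's theorem, $\Gamma$ is Borel and (8) implies $(X,\xi)\in\Gamma$ almost surely on $E$. It remains to show that $\mathbb P((X,\xi)\in\Gamma)=0$.

**Step 4: Reflections.** Put

$$\xi^{(k)}:=\xi-2\sum_{n\in B_k}w_nb_n .$$

In the Gaussian space spanned by $w$ and $\xi$, consider the orthogonal reflection that negates the span of $(w_n)_{n\in B_k}$. By (6) it maps $(w,\xi)$ to $(\theta_kw,\xi^{(k)})$, so these two pairs have the same law. Since $\chi\circ\theta_k=\chi$, the pair $(X,\xi^{(k)})$ has the law of $(X,\xi)$. For each coordinate $j$, Bessel's inequality gives

$$\mathbb E(\xi^{(k)}_j-\xi_j)^2=4\sum_{n\in B_k}\operatorname{Cov}(\xi_j,w_n)^2\to0 .$$

Thus $(X,\xi^{(k)})\to(X,\xi)$ in probability. Let $A_k$ be the event that both pairs lie in $\Gamma$. Lemma 4.3, applied to $\mathbf 1_\Gamma$ and to $F$, yields

$$\mathbb P(A_k)\to\mathbb P((X,\xi)\in\Gamma),\qquad F(X,\xi^{(k)})-F(X,\xi)\to0\text{ in probability}.\tag{10}$$

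On $A_k$ we may use (9) both at $\xi$ and at $\xi^{(k)}$. The two identities describe $F(X,\cdot)$ almost everywhere on the same finite dimensional affine space. Comparing them at a point where both hold gives

$$F(X,\xi^{(k)})-F(X,\xi)=-2g_k(X,w)\quad\text{on }A_k .$$

By (3), the right side has absolute value at least $2$ with probability tending to one. The second part of (10) therefore forces $\mathbb P(A_k)\to0$. The first part then gives $\mathbb P((X,\xi)\in\Gamma)=0$. ∎

#### 4.2.2 Proof of Theorem 2.9

The equivalence of (a) and (b) follows from Theorem B.1.

Assume (a), and take a series version and any experiment. Both $\mu+\rho$ and $\mu-\rho$ have law $\gamma$. By Theorem B.1, the series $\mathbf m(x)=[\Phi(x),\mu]$ therefore almost surely converges for all $x$. As in (5), we get $\mathbf f(X)=\mathbf m(X)+[\Phi(X),\rho]$ for every $\mathcal F$-measurable $X$. This proves (c).

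Clearly (c) implies (d), (e) and (f). In the experiment of (d) we have $S=I/2$ and $\mathcal C^*=\mathcal C/2$, so (d) implies (a) by Theorem 2.7.

It remains to show that (e) and (f) fail if $\mathcal C$ is not $\sigma$-bounded. Fix any orthonormal basis and apply Proposition 4.2 to $a=\Phi$. We use the objects from its proof. For $s\in T_k$, let $\chi^{k,s}$ be the limit of the branch that starts from $s$ at level $k$ and follows $\tau_{k+1},\tau_{k+2},\dots$ It depends only on the blocks $B_j$ with $j>k$. Moreover $\chi=\chi^{k,s}$ on the $\theta_k$-invariant set $\{\chi_k=s\}$.

**Linear response without noise.** Consider a noiseless experiment whose vectors $\ell_n\ne0$ have disjoint finite supports. Let $\mathbf f$ be PIC for it, and let $\psi(\xi)$ be a location that is a Borel function of the data. By (2),

$$\mathbf f(\psi(\xi))=M+[\Phi(\psi(\xi)),\rho],\qquad\rho=\xi-\sum_n\frac{Y_n\ell_n}{\|\ell_n\|^2},$$

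where $M$ is a Borel function of the data. The right side defines a Borel function $G_\psi$ of $\xi$. Adding to $\xi$ a vector $h\in\ell^2$ that is orthogonal to all $\ell_n$ leaves the data unchanged and adds $h$ to $\rho$. For such $h$ we obtain

$$G_\psi(z+h)=G_\psi(z)+\langle\Phi(\psi(z)),h\rangle\quad\text{for }\gamma\text{-almost all }z.\tag{11}$$

Translations by $\ell^2$ preserve $\gamma$-null sets. We may therefore compose such identities, and we may change $G_\psi$ on a null set.

**Failure of (f).** Suppose that $\mathbf f$ is PIC for all experiments that omit one coordinate. Fix $k$ and $s\in T_k$, and let $\psi=\chi^{k,s}$. For each $n\in B_k$, this location is a function of the data of the experiment that omits $\xi_n$. By (11), the function

$$R(z):=G_\psi(z)-\sum_{j\le2n_k}\Phi_j(\psi(z))\,z_j\tag{12}$$

is almost everywhere invariant under each translation by $te_n$, for $t\in\mathbb R$ and $n\in B_k$. By Fubini's theorem it agrees almost everywhere with a function of the coordinates outside $B_k$. In particular $R\circ\theta_k=R$ almost everywhere.

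Gluing the functions $G_{\chi^{k,s}}$ along the sets $\{\chi_k=s\}$ gives a Borel function $G$ with $\mathbf f(\chi(\xi))=G(\xi)$ almost surely. Up to null sets it therefore does not depend on $k$. The invariance of $R$ says that

$$G(\theta_kz)-G(z)=-2g_k(\chi(z),z)\tag{13}$$

for almost all $z$. But $\theta_k$ preserves $\gamma$, and $\theta_kz\to z$ coordinatewise. By Lemma 4.3 the left side of (13) tends to zero in measure. This contradicts (3).

**Failure of (e).** For $n\in B_k$, the index $n+n_k$ lies in $(n_k,2n_k]$ and hence in no block. Given numbers $\epsilon_k>0$, define $z'$ by

$$z'_n=z_n+\epsilon_kz_{n+n_k}\quad(n\in B_k),$$

leaving the coordinates outside the blocks unchanged.

Two of the functions $|g_k(x,\cdot)|$ either coincide or are equal only on a finite union of hyperplanes. So $\tau_k(s,\cdot)$ is locally constant outside a finite union of hyperplanes in $\mathbb R^{B_k}$. We can therefore choose $\epsilon_k$ so small that

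$$\gamma\bigl(\tau_k(s,z')=\tau_k(s,z)\text{ for all }s\in T_{k-1}\bigr)\ge1-2^{-k}.$$

Let $E_k$ be the set on which this agreement holds at all levels $j>k$. Then $\gamma(E_k)\ge1-2^{-k}$, and $E_k$ depends only on the coordinates beyond $2n_k$.

The first experiment observes $\xi_n$ and the second observes $\xi'_n$, both for $n\in\bigcup_kB_k$. Suppose that $\mathbf f$ is PIC for both. Fix $k$ and $s\in T_k$, and put $\psi(z)=\chi^{k,s}(z)$ and $\psi'(z)=\chi^{k,s}(z')$. These locations are functions of the data of the first and second experiment, respectively. They coincide on $E_k$, so $G_\psi=G_{\psi'}$ almost everywhere on $E_k$.

Define $R$ by (12), and let $n\in B_k$. Identity (11) for the first experiment shows that $\mathbf 1_{E_k}R$ is almost everywhere invariant under translations along $e_{n+n_k}$. For the second experiment it shows the same along $e_{n+n_k}-\epsilon_ke_n$. Composing the two gives invariance along $e_n$. As before, we conclude that (13) holds almost everywhere on $E_k$. Since $\gamma(E_k)\to1$, this again contradicts Lemma 4.3 and (3). ∎

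## A Gaussian sequences and maxima

Both lemmas in this section are standard (see [4]).

**Lemma A.1.** *Let $Z$ be a centered Gaussian sequence with covariance operator $0\le T\le I$ on $\ell^2$, and let $h\in\ell^2$.*

*(i) The series $[h,Z]$ converges almost surely and in $L^2$.*

*(ii) The laws of $Z+Th$ and $Z$ are equivalent.*

*Proof.* Let $Z'$ be an independent centered Gaussian sequence with covariance $I-T$. Both $Z+Z'$ and $Z-Z'$ have law $\gamma$, so (i) holds for them. It then holds for their average $Z$. Part (ii) is the Cameron–Martin formula, with density $\exp([h,Z]-\frac12\langle Th,h\rangle)$. ∎

**Lemma A.2.** *Assume that $A$ is not a GB-set for the centered Gaussian random function $\mathbf g$. Then for all $r,\epsilon>0$ there is a finite set $T\subseteq A$ with $\mathbb P(\max_T|\mathbf g|>r)>1-\epsilon$.*

*Proof.* If the variances are unbounded on $A$, a single point suffices. Otherwise the Gaussian Poincaré inequality gives

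$$\operatorname{Var}\bigl(\max_T|\mathbf g|\bigr)\le\sup_{x\in A}\operatorname{Var}\mathbf g(x)<\infty .$$

The expectations of these maxima are unbounded, so Chebyshev's inequality gives the claim. ∎

## B Convergence and continuity for $\sigma$-bounded covariances

The following is Tsirelson's theorem [13], with the separable metric chosen Polish and compatible with the Borel structure. We include a proof to cover this form of the statement.

**Theorem B.1.** *Let $a\colon\mathbb X\to\ell^2$ be Borel and $\mathcal K(x,y)=\langle a(x),a(y)\rangle$.*

*(i) If $\mathcal K$ is $\sigma$-bounded, there are a Borel set $W$ with $\gamma(W)=1$ and a Polish topology generating $\mathcal B(\mathbb X)$ with the following property. For each $w\in W$, the series $[a(x),w]$ converges at all $x$, and its sum is continuous in $x$.*

*(ii) If a centered Gaussian random function with covariance $\mathcal K$ is continuous in a Polish topology, then $\mathcal K$ is $\sigma$-bounded.*

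*Proof.* (i) If $A$ is a GB-set, so is the Borel set $a^{-1}(\overline{a(A)})$. Hence $\mathbb X$ has a countable partition into Borel GB-sets. We may treat each piece separately and take the topological sum. So assume that $\mathbb X$ is a GB-set.

By Talagrand's theorem [11, Thm. 2], there are $c>0$ and vectors $t_j\in\ell^2$ with $\|t_j\|\le c/\sqrt{\log(j+1)}$, such that $a(\mathbb X)$ lies in the closed convex hull of $\{0,t_1,t_2,\dots\}$.

The unit ball of $\ell^1$ is compact and metrizable under coordinatewise convergence. The map $\alpha\mapsto\sum_j\alpha_jt_j$ is continuous on it, because $t_j\to0$. Its image is compact and convex, and so contains $a(\mathbb X)$. A continuous surjection between compact metrizable spaces has a Borel right inverse [7, Thm. 18.18]. We thus obtain a Borel map $\alpha\colon\mathbb X\to\ell^1$ with

$$a(x)=\sum_j\alpha_j(x)\,t_j .$$

Lévy's maximal inequality and the Gaussian tail bound give

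$$\gamma\Bigl(\sup_N\Bigl|\sum_{n\le N}t_{j,n}w_n\Bigr|>2c\Bigr)\le4(j+1)^{-2}.$$

Let $W$ be the Borel set on which all the series $[t_j,w]$ converge, with partial sums bounded uniformly in $j$ and $N$. By the Borel–Cantelli lemma, $\gamma(W)=1$. For $w\in W$, dominated convergence shows that $\sum_na_n(x)w_n$ converges at every $x$, with sum $\sum_j\alpha_j(x)[t_j,w]$. This is a continuous linear function of $\alpha(x)\in\ell^1$. It remains to choose a Polish topology with the same Borel sets in which $\alpha$ is norm continuous [7, Thm. 13.11].

(ii) Fix $x$. Every path is bounded on some ball around $x$. So there are a deterministic ball around $x$ and a number $r$ such that the function is bounded by $r$ on this ball with positive probability. By Lemma A.2 this ball is a GB-set. Countably many such balls cover $\mathbb X$. ∎
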